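\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\bm A}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal O}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\SALSA}{\texttt{SALSA}}
\newcommand{\LALSA}{\texttt{LALSA}}

\begin{document}
\title{\Large LALSA: Lazy Approximate Leverage-Score Algorithm\\
for All Column Prefixes in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm, LALSA, that reads an $m\times n$ matrix one column at a time and, after every column, holds $(1\pm\eps)$-approximations of all $m$ leverage-scores with high probability. Unlike the guarantee of Eshragh et al.\ for SALSA, the error depends neither on the condition number nor on the number of columns. The total cost is $\widetilde\Oh((mn+n^3)/\eps^2)$, where the hidden factors are logarithmic in the dimensions and in the dynamic range of the entries. For tall matrices and fixed $\eps$, this is nearly the cost of reading the input. The earlier sequential methods known to us need order $mn^2$ operations for the same guarantee. We also sharpen the error bound of SALSA itself and show that no analysis of it can avoid that cost. For a sparse matrix given in advance, we approximate the scores of all column prefixes in nearly input-sparsity time.
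\end{abstract}

\section{Introduction}

The leverage-score of an observation records how strongly that observation pulls a least-squares fit toward itself. Statisticians use these scores to flag influential data. In randomized numerical linear algebra (\texttt{RandNLA}), they serve as sampling probabilities that shrink a tall regression problem to a small one. Computing them exactly for an $m\times n$ matrix takes $\Oh(mn^2)$ operations by orthogonalization, but sketching gives relative-error approximations in nearly linear time \cite{DMMW,CW}.

In model selection, one faces a nested family of matrices. Predictors are added one after another, and the scores of each intermediate matrix are needed before the next predictor is considered. Running a nearly linear-time estimator $n$ times brings the cost back to order $mn^2$.

Eshragh, Yerbury, Nazari, Roosta and Mahoney \cite{SALSA} designed \SALSA{} for this setting. Their main theorem bounds its relative error after $d$ columns by a quantity of order at least $\kappa^2d\sqrt{\eps^\star}$, where $\kappa$ is the condition number and $\eps^\star$ is the accuracy of its sketches. This bound is below one only for sketches so large that they save nothing. We obtain error $\eps$ for every prefix at nearly linear total cost. The saving comes from leaving the estimate of a row untouched until its score has grown appreciably, and from finding such rows without inspecting the others.

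Our contributions are as follows.
\begin{itemize}
\item[(a)] A sequential algorithm, \LALSA, with relative error $\eps$ for all rows and all prefixes simultaneously and total cost $\widetilde\Oh((mn+n^3)/\eps^2)$. No assumption on rank or conditioning is made (Theorem~\ref{thm:main}, the main result).
\item[(b)] An implementation with fast matrix multiplication whose leading term is linear in $1/\eps$ (Corollary~\ref{cor:fast}).
\item[(c)] A variant of cost $\widetilde\Oh((\nnz(\A)+n^3)/\eps^2)$ for a sparse matrix $\A$ given in advance (Theorem~\ref{thm:sparse}).
\item[(d)] A sharper error bound for \SALSA{} itself, and a lower bound showing that (a) requires a different algorithm (Theorem~\ref{thm:salsa}).
\end{itemize}

Section~\ref{sec:back} collects tools and reviews earlier work. Section~\ref{sec:theory} develops \LALSA{} and states its guarantees, and Section~\ref{sec:sparse} treats sparse data. All proofs are in Appendix~\ref{sec:proofs}.

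\subsubsection*{Notation}
The matrix $\A\in\mathbb R^{m\times n}$, with $m\ge n\ge2$, has columns $\bm a_1,\dots,\bm a_n$, rows $\bm b_1^\T,\dots,\bm b_m^\T$, and $\nnz(\A)$ nonzero entries. Its $d$th \emph{prefix} $\A_d$ consists of the first $d$ columns. We write $f_i$ for the position of the first nonzero entry of $\bm b_i$, with $f_i=\infty$ for a zero row. The $i$th entry of $\bm v$ is $\bm v(i)$, the $\bm e_i$ are the standard basis vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa(\cdot)$ is the condition number. Arithmetic is exact, and square roots and random draws have unit cost. As in \cite{SALSA}, the matrix does not depend on the algorithm's random choices.

\section{Background}\label{sec:back}

\subsection{Randomized Numerical Linear Algebra}

We need a sparse subspace embedding and a tail bound for Gaussian sums of squares.

\begin{theorem}[\cite{Cohen}]\label{thm:ose}
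For $0<\alpha,\delta'<1/2$, there is a random $s\times m$ matrix $\bm S$, with $s=\Oh(\alpha^{-2}n\log(n/\delta'))$ and $\Oh(\alpha^{-1}\log(n/\delta'))$ nonzero entries per column, such that for every fixed $\A$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:ose}
(1-\alpha)\|\bm v\|^2\le\|\bm S\bm v\|^2\le(1+\alpha)\|\bm v\|^2
\quad\text{for all }\bm v\in\range(\A).
\end{equation}
It can be drawn in time proportional to its number of nonzero entries.
\end{theorem}

\begin{theorem}[{\cite[Lemma 1]{LM}}]\label{thm:lm}
Let $Z_j$ be independent standard Gaussians, let $\bm v$ have nonnegative entries, and let $x>0$. With probability at least $1-2e^{-x}$,
\[
\Big|\sum_j\bm v(j)(Z_j^2-1)\Big|\le2\|\bm v\|\sqrt x+2x\max_j\bm v(j).
\]
\end{theorem}

We also use Hoeffding's inequality: a sum of $k$ independent indicators exceeds its mean by $ak$ or more with probability at most $e^{-2a^2k}$, and likewise for the lower tail.

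\subsection{Sequential Leverage-Scores}

The leverage-score of row $i$ of $\A_d$ is the $i$th diagonal entry of the orthogonal projector onto $\range(\A_d)$. Equivalently,
\begin{equation}\label{eq:lev}
\ell_d(i)=\max\{\bm v(i)^2:\ \bm v\in\range(\A_d),\ \|\bm v\|\le1\}.
\end{equation}
The scores lie in $[0,1]$, are nondecreasing in $d$, and sum over $i$ to the rank of $\A_d$.

To describe \SALSA, suppose that $\A$ has full column rank. Let $\bm r_j=\A_{j-1}\bm\phi_j-\bm a_j$ be the residual of the least-squares regression of $\bm a_j$ on $\A_{j-1}$, with $\bm r_1=-\bm a_1$. The residuals are orthogonal, so $\ell_d(i)=\sum_{j\le d}\bm r_j(i)^2/\|\bm r_j\|^2$.

\SALSA{} solves each regression on a sample of rows and obtains $\hat{\bm\phi}_j$, whose residual is $\hat{\bm r}_j=\A_{j-1}\hat{\bm\phi}_j-\bm a_j$. When $j-1$ exceeds a parameter $s_2$, it also replaces $\A_{j-1}\hat{\bm\phi}_j$ by the average of $s_2$ independent draws of $\hat{\bm\phi}_j(q)\bm a_q/\pi_q$, where $q$ has probability $\pi_q=\hat{\bm\phi}_j(q)^2/\|\hat{\bm\phi}_j\|^2$. (We read this average as zero if $\hat{\bm\phi}_j=\bm0$.) Call the resulting residual $\tilde{\bm r}_j$, with $\tilde{\bm r}_1=\bm r_1$. The output is $\tilde\ell_d(i)=\sum_{j\le d}\tilde{\bm r}_j(i)^2/\|\tilde{\bm r}_j\|^2$.

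Let $\eps_1,\eps_2\in(0,1)$ be the accuracies of the row and column samples; the latter requires $s_2\ge\eps_2^{-2}$. Theorem~4 of \cite{SALSA} states that, with high probability,
\begin{equation}\label{eq:old}
\frac{|\tilde\ell_d(i)-\ell_d(i)|}{\ell_d(i)}
\le\big(\sqrt\xi+5(\eta+2)\kappa^2(\A_d)\big)(d-1)\sqrt{\max\{\eps_1,\eps_2\}}.
\end{equation}
Here $\xi=1+2\kappa(\A_{d-1})\sqrt{d-1}$, and $\eta$ is $\kappa(\A_{d-1})$ times the tangent of the angle between $\bm a_d$ and $\range(\A_{d-1})$. The proof uses, at each step $j$, the inequalities
\begin{equation}\label{eq:steps}
\|\hat{\bm r}_j\|\le(1+\eps_1)\|\bm r_j\|,\qquad
|\tilde{\bm r}_j(i)-\hat{\bm r}_j(i)|\le\eps_2\|\A_{j-1}(i,:)\|\,\|\hat{\bm\phi}_j\|.
\end{equation}

\subsection{Related Work}

For a single matrix, relative error without any dependence on conditioning is well known. Drineas et al.\ \cite{DMMW} combine a subspace embedding with a random projection, the latter as in \cite{SS}. With sparse embeddings \cite{CW,Cohen}, the cost is $\widetilde\Oh((\nnz(\A)+n^3)/\eps^2)$, and fast matrix multiplication lowers the cubic term. See \cite{EKN} for a recent survey and \cite{PP} for recent estimators aimed at dominant subspaces. These methods return the scores of one prefix. One can obtain all prefixes by forming a basis that is orthonormal after sketching. This takes an $m\times n$ by $n\times n$ matrix product or, column by column, the $\Theta(mn^2)$ operations of randomized Gram--Schmidt \cite{BG}. The predecessor of \SALSA{} \cite{LSAR} is restricted to autoregressive designs and has a bound similar to \eqref{eq:old}.

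The closest techniques come from interior point methods. Van den Brand et al.\ \cite{BLSS} maintain the regularized scores $\ell_n(i)+n/m$ while row weights change slowly; see also \cite{BLL}. Liu et al.\ \cite{LPTWY} maintain overestimates of small total mass under row insertions and deletions, at a cost polylogarithmic in the condition number. In these works the columns are fixed, and small scores are not approximated to relative error. We know of no earlier sequential algorithm that gives even constant relative error for all prefixes of a general tall matrix in $\Oh(mn^{2-c})$ operations for some $c>0$.

We borrow several ideas. From \cite{BLSS} we take the detection of changes by heavy-hitter sketches over dyadic time windows, and the verification of candidates so that the detector's randomness does not feed back into its input. Searching a binary tree for heavy entries is standard in streaming \cite{CM}. Changes in leverage-scores were estimated by random projection in \cite{LSW}, and spending effort in proportion to the size of an increment is the principle of difference estimators \cite{WZ}. Our contribution is to fit these tools to column arrivals, and to charge all the work on a row to the number of binary scales through which its score passes.

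\section{\LALSA: Theoretical Results}\label{sec:theory}

We first determine what can be gained by reanalyzing \SALSA. We then introduce an accurate but expensive recursion, and finally a lazy way of following it.

\subsection{The Limits of Column Sampling}

\begin{theorem}[Upper and Lower Bounds for \SALSA]\label{thm:salsa}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:steps} holds for $2\le j\le d$ and all $i$, and that $\beta:=\sqrt d\,(\sqrt{3\eps_1}+2\kappa(\A_d)\eps_2)<1$. Then $|\tilde\ell_d(i)-\ell_d(i)|\le4\beta(1-\beta)^{-2}\ell_d(i)$ for all $i$.
\item[(b)] Whenever $n$ divides $m$, there are a matrix with $\kappa(\A)<3$ and a row $i$ such that, for $s_2<n-1$, every completed run of \SALSA{} has $0<\tilde\ell_n(i)\le\frac{s_2}{n-1}\ell_n(i)$.
\end{itemize}
\end{theorem}

Compared with \eqref{eq:old}, part (a) replaces $d$ by $\sqrt d$, removes $\eta$, and leaves a single factor $\kappa$, attached to the column sample. By part (b), a guarantee of relative error $1/2$ forces $s_2\ge(n-1)/2$, even among well-conditioned matrices. With that setting, \SALSA{} spends $\Omega(mn^2)$ operations on a dense input.

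\subsection{A Recursive Procedure for Sketched Leverage-Scores}

From now on $\A$ may have any rank. Fix $\eps,\delta\in(0,1)$ and an offset $\tau\ge0$. We estimate $\tau+\ell_d(i)$; the case of main interest is $\tau=0$. Set
\[
\alpha=\frac\eps3,\quad L=\ln\frac{16mn^2}\delta,\quad k=\lceil128L\rceil,\quad
t=\Big\lceil\frac{16L}{\alpha^2}\Big\rceil,\quad h=1+\lfloor\log_2n\rfloor,\quad\theta=\frac\alpha{8h}.
\]
Draw $\bm S$ from Theorem~\ref{thm:ose} with $\delta'=\delta/4$. Gram--Schmidt on the sketched columns defines $\bm x_d\in\mathbb R^n$ and $\bm u_d\in\mathbb R^m$ by
\begin{equation}\label{eq:gs}
\bm p_d=\bm e_d-\sum_{j<d}\langle\bm S\bm u_j,\bm S\bm a_d\rangle\,\bm x_j,\qquad
\bm x_d=\frac{\bm p_d}{\|\bm S\A\bm p_d\|},\qquad\bm u_d=\A\bm x_d,
\end{equation}
with $\bm x_d=\bm0$ if the denominator vanishes. Only the first $d$ entries of $\bm x_d$ can be nonzero. We store the short vectors $\bm x_d$ and $\bm S\bm u_d$, and never form $\bm u_d$. The \emph{sketched scores} are
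\[
\lambda_0(i)=\tau,\qquad\lambda_d(i)=\lambda_{d-1}(i)+(\bm b_i^\T\bm x_d)^2.
\]
They approximate $\tau+\ell_d(i)$ with no accumulation of error (Lemma~\ref{lem:sketch}), but evaluating them all would cost order $mn^2$.

\subsection{A Lazy Procedure for Approximate Leverage-Scores}

A \emph{window} is a set of times $J=(c,d]=\{c+1,\dots,d\}$. The increment of row $i$ over $J$ is $\Delta_i(J)=\lambda_d(i)-\lambda_c(i)$. With independent standard Gaussians $g_{j,r}$ and $g'_{j,r}$, define \emph{coarse} and \emph{fine probes}
\[
\bm y_{J,r}=\sum_{j\in J}g_{j,r}\bm x_j\quad(r\le k),\qquad
\bm y'_{J,r}=\sum_{j\in J}g'_{j,r}\bm x_j\quad(r\le t).
\]
We store the probes of each window $(0,d]$ and obtain the others by subtraction. Given $\bm S$, the inner product of $\bm b_i$ with a probe of $J=(c,d]$ is a centered Gaussian of variance $\Delta_i(J)$, and it involves only the first $d$ columns. Rough estimates of $\Delta_i(J)$ and $\lambda_d(i)$ are therefore given by
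\[
D_i(J)=\frac1k\sum_{r\le k}(\bm b_i^\T\bm y_{J,r})^2,\qquad W_i(d)=\tau+D_i((0,d]).
\]
The estimate of row $i$ changes only at certain times $d\ge f_i$, called its \emph{checkpoints}.

\begin{definition}[Lazy Approximate Leverage-Scores]\label{def:est}
Set $\hat\ell_0(i)=\tau$. If $d$ is not a checkpoint of row $i$, set $\hat\ell_d(i)=\hat\ell_{d-1}(i)$. Otherwise let $c$ be the previous checkpoint, or $0$ if there is none, put $J=(c,d]$, and set
\[
\hat\ell_d(i)=\hat\ell_{d-1}(i)+\frac1{t_{i,d}}\sum_{r\le t_{i,d}}(\bm b_i^\T\bm y'_{J,r})^2,
\qquad
t_{i,d}=\min\Big\{t,\ 1+\Big\lfloor\frac{4tD_i(J)}{W_i(d)}\Big\rfloor\Big\}.
\]
\end{definition}

A small increment thus receives few probes. The errors on different windows are independent and largely cancel. This keeps the cost proportional to $\eps^{-2}$, whereas estimating the whole score at every checkpoint would give $\eps^{-3}$.

Call a window \emph{dyadic} if it equals $(q2^j,(q+1)2^j]\subseteq(0,n]$ for integers $q,j\ge0$. There are fewer than $2n$ dyadic windows, of $h$ different lengths.

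\begin{definition}[Sequential Checkpoints]\label{def:check}
The \emph{weight} $w_{i,d}$ is $W_i(c)$, where $c$ is the last checkpoint of row $i$ before $d$; it is $\infty$ if there is none. Time $d$ is a checkpoint of row $i$ if $d=f_i$, or if $D_i(J)>\theta w_{i,d}$ for some dyadic window $J$ ending at $d$.
\end{definition}

Checking this condition row by row is too slow, so we test groups of rows. Take a balanced binary tree with leaves $1,\dots,m$, and identify each node with the set $V$ of leaves below it. With independent uniform signs $\sigma_{i,r}$, node $V$ holds at time $d$ the first $d$ entries of
\begin{equation}\label{eq:tree}
\bm z_{V,r}=\sum_{i\in V}\sigma_{i,r}\,w_{i,d}^{-1/2}\,\bm b_i\qquad(r\le k).
\end{equation}
For a dyadic window $J$ ending at $d$, we say that $V$ \emph{passes} if $(\bm z_{V,r}^\T\bm y_{J,r})^2>\theta/8$ for at least $k/8$ values of $r$. Algorithm~\ref{alg:main} descends only through nodes that pass.

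\begin{algorithm}[ht]
\caption{\LALSA: Lazy Approximate Leverage-Score Algorithm}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $m,n,\eps,\delta,\tau$, and the columns $\bm a_1,\dots,\bm a_n$, one at a time.
\STATE \emph{Step 0.} Draw $\bm S$ and the signs. Give every row the estimate $\tau$ and the weight $\infty$.
\FOR{$d=1,\dots,n$}
\STATE \emph{Step 1.} Read $\bm a_d$. Compute $\bm x_d$ and $\bm S\bm u_d$ by \eqref{eq:gs}, and then the probes of $(0,d]$.
\STATE \emph{Step 2.} Compute entry $d$ of every $\bm z_{V,r}$, from the leaves upward.
\STATE \emph{Step 3.} Let $I_d$ be the set of rows whose first nonzero entry is in column $d$.
\STATE \emph{Step 4.} For each dyadic $J$ ending at $d$, test the root, and test the children of every node that passes. If a leaf $i$ passes and $D_i(J)>\theta w_{i,d}$, add $i$ to $I_d$.
\STATE \emph{Step 5.} For each $i\in I_d$, update the estimate as in Definition~\ref{def:est}.
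\STATE \emph{Step 6.} For each $i\in I_d$, change the weight to $W_i(d)$, and correct the term of row $i$ in \eqref{eq:tree} at every node containing $i$.
\ENDFOR
\STATE \textbf{Output:} An array that holds $\hat\ell_d(1),\dots,\hat\ell_d(m)$ at the end of iteration $d$.
\end{algorithmic}
\end{algorithm}

The running time depends on how many scales the scores visit. Let $\Lambda_i$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain one of $\tau+\ell_1(i),\dots,\tau+\ell_n(i)$, and put $\Lambda=1+\frac1m\sum_i\Lambda_i$. Let $\rho$ be the largest ratio between the magnitudes of two nonzero entries in the same column. For an integer matrix, $\rho$ is at most the largest magnitude of an entry.

\begin{theorem}[Relative Errors for All Prefixes in Nearly Linear Time]\label{thm:main}
For every $\A\in\mathbb R^{m\times n}$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
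\begin{equation}\label{eq:goal}
\big|\hat\ell_d(i)-(\tau+\ell_d(i))\big|\le\eps\,(\tau+\ell_d(i))
\qquad\text{for all }i\le m\text{ and }d\le n,
\end{equation}
and its total number of operations is
\[
\Oh\Big(mn\Lambda\Big(\frac L{\eps^2}+\frac{L^4}\eps\Big)+\frac{n^3L}{\eps^2}\Big).
\]
Moreover, $\Lambda\le3+\log_2(1+n\rho^2)$ if $\tau=0$, and $\Lambda\le3+\log_2(1+n/(m\tau))$ if $\tau>0$.
\end{theorem}

With $\tau=0$, the right-hand side of \eqref{eq:old} is replaced by $\eps$, and the condition number is absent from the cost as well. If $\eps$ is fixed, $m\ge n^2$, and $\rho$ and $1/\delta$ are polynomial in $m$, the cost is within polylogarithmic factors of the input size. For arbitrary real entries, any inverse-polynomial $\tau$ gives $\Lambda=\Oh(\log m)$.

\begin{corollary}[Linear Dependence on $1/\eps$]\label{cor:fast}
Fix $\gamma>0$. If $\eps\ge n^{-0.16}$, Algorithm~\ref{alg:main} can be implemented, still one column at a time, so that the cost in Theorem~\ref{thm:main} is $\Oh(mn^{1+\gamma}\Lambda L^4/\eps+n^3L/\eps^2)$.
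\end{corollary}

\section{Application of \LALSA{} to Big Sparse Data}\label{sec:sparse}

The vectors \eqref{eq:tree} can be dense even when $\A$ is sparse. If the whole matrix is available, we can discard the tree and find the checkpoints of each row by bisection. Given a checkpoint $c$ of row $i$, call $d\in\{c,\dots,n\}$ \emph{quiet} if $D_i((c,d])\le\alpha W_i(c)/4$. In particular, $c$ is quiet.

\begin{algorithm}[ht]
\caption{\LALSA{} for a sparse matrix}\label{alg:sparse}
\begin{algorithmic}
\STATE \textbf{Input:} $\eps,\delta,\tau$, and a matrix $\A$ without zero rows.
\STATE \emph{Step 0.} Draw $\bm S$. Compute $\bm x_1,\dots,\bm x_n$ and the probes of all windows $(0,d]$.
\FOR{$i=1,\dots,m$}
\STATE \emph{Step 1.} Make $c=f_i$ the first checkpoint.
\STATE \emph{Step 2.} While $n$ is not quiet, bisect $[c,n]$, keeping the left endpoint quiet and the right endpoint not quiet, until they are adjacent. Make the right endpoint the next checkpoint $c$.
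\STATE \emph{Step 3.} Compute the estimates at the checkpoints as in Definition~\ref{def:est}.
\ENDFOR
\STATE \textbf{Output:} For each row, the list of its checkpoints and estimates.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[All Prefixes in Nearly Input-Sparsity Time]\label{thm:sparse}
Let $\mathcal N=\sum_i\nnz(\bm b_i)\Lambda_i$. With probability at least $1-\delta$, Algorithm~\ref{alg:sparse} satisfies \eqref{eq:goal}, returns a list of length $\Oh(\Lambda_i/\eps)$ for row $i$, and uses
\[
\Oh\Big(\mathcal N\Big(\frac L{\eps^2}+\frac{L^2}\eps\Big)+\frac{n^3L}{\eps^2}\Big)
\]
operations. For $\tau=0$ we have $\mathcal N=\Oh(\nnz(\A)\log(m\rho))$.

Conversely, let $\tau=0$, $\eps\le1/2$, $n\ge1/\eps$ and $m\ge2n/\eps$. There is a matrix for which any such lists satisfying \eqref{eq:goal} have total length $\Omega(\mathcal N/\eps)$.
\end{theorem}

\begin{remark}[Scope]
Our bounds concern total work in exact arithmetic. A single column may cost more than the average, and the tree occupies $\Oh(mnL)$ words. We do not obtain input-sparsity time when the columns arrive one at a time.
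\end{remark}

\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:salsa} (Bounds for \SALSA)}

\begin{proof}
(a) Let $2\le j\le d$. The vector $\hat{\bm r}_j-\bm r_j$ lies in $\range(\A_{j-1})$, so it is orthogonal to $\bm r_j$. By \eqref{eq:steps}, its squared norm is at most $3\eps_1\|\bm r_j\|^2$. Hence \eqref{eq:lev} gives
\[
|\hat{\bm r}_j(i)-\bm r_j(i)|\le\sqrt{3\eps_1\ell_d(i)}\,\|\bm r_j\|.
\]
It also gives $\|\A_{j-1}(i,:)\|\le\|\A_d\|\sqrt{\ell_d(i)}$. Since $\hat{\bm r}_j=\A_d(\hat{\bm\phi}_j^\T,-1,0,\dots,0)^\T$, we have $\sigma_{\min}(\A_d)\|\hat{\bm\phi}_j\|\le\|\hat{\bm r}_j\|\le2\|\bm r_j\|$. Combining these bounds with the second inequality of \eqref{eq:steps} yields
\[
|\tilde{\bm r}_j(i)-\bm r_j(i)|\le\beta\sqrt{\ell_d(i)/d}\;\|\bm r_j\|,
\]
which is trivially true for $j=1$ as well.

Summing squares over $i$ shows that $\|\tilde{\bm r}_j\|/\|\bm r_j\|\in[1-\beta,1+\beta]$. Summing squares over $j$ shows that the vector $(\tilde{\bm r}_j(i)/\|\bm r_j\|)_{j\le d}$ is within $\beta\sqrt{\ell_d(i)}$ of a vector of norm $\sqrt{\ell_d(i)}$. Therefore
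\[
\Big(\frac{1-\beta}{1+\beta}\Big)^2\ell_d(i)\le\tilde\ell_d(i)\le\Big(\frac{1+\beta}{1-\beta}\Big)^2\ell_d(i),
\]
and the claim follows.

(b) Let $\A$ consist of $K=m/n$ stacked copies of the $n\times n$ matrix with columns
\[
\bm e_1,\ \dots,\ \bm e_{n-1},\qquad\bm e_n+(n-1)^{-1/2}(\bm e_1+\dots+\bm e_{n-1}).
\]
This block is orthogonally similar to the direct sum of an identity and $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. So $\kappa(\A)=(3+\sqrt5)/2$, and $\ell_n(i)=1/K$ for all $i$. Take $i=n$. This row vanishes in $\A_{n-1}$, so $\tilde\ell_{n-1}(n)=0$ and $\tilde{\bm r}_n(n)=-1$.

In the last regression, the vector with all entries $(n-1)^{-1/2}$ fits exactly every row whose regressors are nonzero. In a completed run the sampled problem has a unique solution, so $\hat{\bm\phi}_n$ is this vector and the columns are sampled uniformly. If column $q$ is drawn $N_q$ times, then $\sum_qN_q=s_2$ and
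\[
\frac{\|\tilde{\bm r}_n\|^2}K
=1+\sum_{q<n}\Big(\frac{N_q\sqrt{n-1}}{s_2}-\frac1{\sqrt{n-1}}\Big)^2
=\frac{n-1}{s_2^2}\sum_{q<n}N_q^2\ge\frac{n-1}{s_2}.
\]
Thus $\tilde\ell_n(n)=1/\|\tilde{\bm r}_n\|^2\le s_2/(K(n-1))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Relative Errors for All Prefixes)}

Lemmas~\ref{lem:sketch}--\ref{lem:fine} concern the estimates, and Lemmas~\ref{lem:schedule} and~\ref{lem:tree} concern the checkpoints. Let $\mathcal E_1$ be the event \eqref{eq:ose}. It has probability at least $1-\delta/4$.

\begin{lemma}\label{lem:sketch}
On $\mathcal E_1$, for all $i$ and $d\ge1$,
\[
\frac{\tau+\ell_d(i)}{1+\alpha}\le\lambda_d(i)\le\frac{\tau+\ell_d(i)}{1-\alpha}.
\]
Also, $\lambda_d(i)=\tau$ for $d<f_i$, and $\lambda_d(i)>0$ for $d\ge f_i$.
\end{lemma}

\begin{proof}
On $\mathcal E_1$, the form $\langle\bm S\bm v,\bm S\bm v'\rangle$ is an inner product on $\range(\A)$, and \eqref{eq:gs} is Gram--Schmidt for it. The nonzero vectors among $\bm u_1,\dots,\bm u_d$ thus form an orthonormal basis of $\range(\A_d)$ in this inner product. By Cauchy--Schwarz,
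\[
\lambda_d(i)-\tau=\sum_{j\le d}\bm u_j(i)^2=\max\{\bm v(i)^2:\ \bm v\in\range(\A_d),\ \|\bm S\bm v\|\le1\}.
\]
By \eqref{eq:ose} and \eqref{eq:lev}, this lies between $\ell_d(i)/(1+\alpha)$ and $\ell_d(i)/(1-\alpha)$. Finally, $\ell_d(i)>0$ exactly when $d\ge f_i$.
\end{proof}

\begin{lemma}\label{lem:growth}
(a) On $\mathcal E_1$, for every row $i$ and all $0\le c_0<c_1<\dots<c_p\le n$, reading $0/0$ as $0$,
\[
\sum_{q=1}^p\frac{\Delta_i((c_{q-1},c_q])}{\lambda_{c_q}(i)}\le6\Lambda_i.
\]
(b) Let $\mu=1/(m\rho^2)$ if $\tau=0$, and $\mu=\tau$ otherwise. Then $\Lambda_i\le2+\log_2(1+\ell_n(i)/\mu)$ and $\Lambda\le3+\log_2(1+n/(m\mu))$.
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:sketch}, $\lambda_d(i)$ is within a factor $2$ of $\tau+\ell_d(i)$. The positive denominators therefore occupy at most $3\Lambda_i$ intervals $[2^j,2^{j+1})$. Group the terms by these intervals. By monotonicity, each group consists of consecutive terms. Its first term is at most $1$. The remaining numerators telescope to less than $2^j$, and their denominators are at least $2^j$. So each group contributes at most $2$.

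(b) If $\ell_d(i)>0$, then $\bm a_j(i)\ne0$ for some $j\le d$, and \eqref{eq:lev} gives $\ell_d(i)\ge\bm a_j(i)^2/\|\bm a_j\|^2\ge1/(m\rho^2)$. For either choice of $\mu$, the positive values of $\tau+\ell_d(i)$ therefore lie in $[\mu,\mu+\ell_n(i)]$. This proves the first bound. The second follows from concavity of the logarithm and $\sum_i\ell_n(i)\le n$.
\end{proof}

\begin{lemma}\label{lem:coarse}
Given $\bm S$, the following event $\mathcal E_2$ has probability at least $1-\delta/4$. For every row $i$ and window $J$,
\begin{itemize}
\item[(i)] $\Delta_i(J)/2\le D_i(J)\le2\Delta_i(J)$;
\item[(ii)] $(\bm b_i^\T\bm y_{J,r})^2\ge\Delta_i(J)/4$ for at least $k/2$ values of $r$.
\end{itemize}
On $\mathcal E_2$ we also have $\lambda_d(i)/2\le W_i(d)\le2\lambda_d(i)$.
\end{lemma}

\begin{proof}
We can write $\bm b_i^\T\bm y_{J,r}=\sqrt{\Delta_i(J)}\,Z_r$ with $Z_1,\dots,Z_k$ independent standard Gaussians. Since $2\sqrt{L/k}+2L/k<1/2$, Theorem~\ref{thm:lm} shows that (i) fails with probability at most $2e^{-L}$. Since $\Pr(Z_r^2\ge1/4)>0.6$, Hoeffding's inequality shows that (ii) fails with probability at most $e^{-k/50}\le e^{-L}$. There are at most $mn^2$ pairs $(i,J)$, and $3mn^2e^{-L}\le\delta/4$. The last claim follows from (i) with $J=(0,d]$.
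\end{proof}

In the next three lemmas, we fix $\bm S$ and the coarse probes so that $\mathcal E_1\cap\mathcal E_2$ holds. Call a choice of checkpoints \emph{valid} if, for all $i$ and $d$,
\[
\lambda_d(i)\le(1+\alpha)\lambda_c(i),
\]
where $c$ is the last checkpoint of row $i$ with $c\le d$, or $c=0$ if there is none.

\begin{lemma}\label{lem:fine}
Fix a valid choice of checkpoints that does not depend on the fine probes. Then \eqref{eq:goal} holds with probability at least $1-\delta/4$. If row $i$ has $P_i$ checkpoints, the sum of $t_{i,d}$ over them is at most $P_i+96t\Lambda_i$.
\end{lemma}

\begin{proof}
Fix a row and omit it from the notation. Let $c_1<c_2<\cdots$ be its checkpoints and $c_0=0$. Let $\Delta_q$ be the increment over $(c_{q-1},c_q]$, and $t_q$ the number of fine probes used for it. Lemma~\ref{lem:coarse} and $\Delta_q\le\lambda_{c_q}$ give
\[
t\Delta_q/\lambda_{c_q}\le t_q\le1+16t\Delta_q/\lambda_{c_q}.
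\]
The upper bound and Lemma~\ref{lem:growth}(a) prove the second claim.

Different windows $(c_{q-1},c_q]$ and different indices $r$ involve disjoint sets of the variables $g'_{j,r}$. Hence, for independent standard Gaussians $Z_{q,r}$,
\[
\hat\ell_{c_p}-\lambda_{c_p}=\sum_{q\le p}\sum_{r\le t_q}\frac{\Delta_q}{t_q}(Z_{q,r}^2-1).
\]
Each coefficient is at most $\lambda_{c_p}/t$, and the coefficients sum to at most $\lambda_{c_p}$. Their Euclidean norm is thus at most $\lambda_{c_p}/\sqrt t$. By Theorem~\ref{thm:lm}, except with probability $2e^{-L}$,
\[
|\hat\ell_{c_p}-\lambda_{c_p}|\le\big(2\sqrt{L/t}+2L/t\big)\lambda_{c_p}\le\alpha\lambda_{c_p}.
\]
A union bound over all rows and checkpoints costs at most $2mne^{-L}\le\delta/4$. At time $0$ there is no error.

Validity now gives $\frac{1-\alpha}{1+\alpha}\lambda_d\le\hat\ell_d\le(1+\alpha)\lambda_d$ for every $d$. By Lemma~\ref{lem:sketch},
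\[
\frac{1-\alpha}{(1+\alpha)^2}(\tau+\ell_d)\le\hat\ell_d\le\frac{1+\alpha}{1-\alpha}(\tau+\ell_d).
\]
Both factors lie in $[1-3\alpha,1+3\alpha]$, because $\alpha\le1/3$.
\end{proof}

For a dyadic window $J$ ending at $d$, use the weights of Definition~\ref{def:check} to define
\[
\psi_i(J)=\min\Big\{1,\frac{D_i(J)}{\theta w_{i,d}}\Big\},\qquad
\Psi=\sum_{i=1}^m\ \sum_{J\text{ dyadic}}\psi_i(J).
\]
The weights are positive by Lemmas~\ref{lem:sketch} and~\ref{lem:coarse}.

\begin{lemma}\label{lem:schedule}
The checkpoints of Definition~\ref{def:check} are valid. Their total number is at most $m+\Psi$, and $\Psi\le72hm\Lambda/\theta=\Oh(m\Lambda h^2/\eps)$.
\end{lemma}

\begin{proof}
If $d<f_i$, then $\lambda_d(i)=\lambda_0(i)$. Otherwise let $c\ge f_i$ be the last checkpoint up to $d$. The maximal dyadic windows inside $(c,d]$ partition it, and there are at most two of each length. Each such $J$ ends at a time that is not a checkpoint and at which the weight is $W_i(c)$. Thus
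\[
\Delta_i(J)\le2D_i(J)\le2\theta W_i(c)\le4\theta\lambda_c(i).
\]
Summing gives $\lambda_d(i)-\lambda_c(i)\le8h\theta\lambda_c(i)=\alpha\lambda_c(i)$, which is validity.

Every checkpoint of row $i$ other than $f_i$ is the end of a window with $\psi_i(J)=1$. This gives the count $m+\Psi$.

To bound $\Psi$, we show that every dyadic $J=(c',d]$ satisfies
\begin{equation}\label{eq:load}
\psi_i(J)\le\frac{12}\theta\cdot\frac{\Delta_i(J)}{\lambda_d(i)}.
\end{equation}
This is clear if $w_{i,d}=\infty$, so assume $d>f_i$. It is also clear if $\Delta_i(J)\ge\lambda_d(i)/2$. In the remaining case, $\lambda_{d-1}(i)\ge\lambda_{c'}(i)>\lambda_d(i)/2$. Let $c$ be the last checkpoint before $d$. By validity at time $d-1$,
\[
w_{i,d}\ge\frac{\lambda_c(i)}2\ge\frac{\lambda_{d-1}(i)}{2(1+\alpha)}\ge\frac{\lambda_d(i)}6.
\]
Together with $D_i(J)\le2\Delta_i(J)$, this proves \eqref{eq:load}. The dyadic windows of one length are consecutive, so by Lemma~\ref{lem:growth}(a) they contribute at most $72\Lambda_i/\theta$ for row $i$. Sum over the $h$ lengths and the rows.
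\end{proof}

\begin{lemma}\label{lem:tree}
With probability at least $1-\delta/4$ over the signs, Algorithm~\ref{alg:main} finds exactly the checkpoints of Definition~\ref{def:check} and performs $\Oh(n+\Psi\log m)$ node tests.
\end{lemma}

\begin{proof}
The weights of Definition~\ref{def:check} depend only on $\A$, $\bm S$ and the coarse probes, so they are fixed. We first analyze every test with these weights, whether or not the algorithm performs it. Fix a node $V$ and a dyadic $J$ ending at $d$. Let $X$ be the number of indices $r$ with $(\bm z_{V,r}^\T\bm y_{J,r})^2>\theta/8$. It is a sum of $k$ independent indicators.

\emph{Case 1: some $i\in V$ has $D_i(J)>\theta w_{i,d}$.} By Lemma~\ref{lem:coarse}, $\Delta_i(J)>\theta w_{i,d}/2$, and at least $k/2$ indices $r$ satisfy $(\bm b_i^\T\bm y_{J,r})^2/w_{i,d}>\theta/8$. Fix such an $r$ and all signs except $\sigma_{i,r}$. Since $\max\{|a+b|,|a-b|\}\ge|b|$ for real $a,b$, at least one value of $\sigma_{i,r}$ makes the $r$th indicator equal to $1$. Hence $\mathbb EX\ge k/4$, and $V$ fails to pass with probability at most $e^{-k/32}\le e^{-L}$.

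\emph{Case 2: $\sum_{i\in V}\psi_i(J)\le1/128$.} None of these $\psi_i(J)$ is truncated at $1$. By Markov's inequality,
\[
\mathbb EX\le\frac8\theta\sum_{r\le k}\sum_{i\in V}\frac{(\bm b_i^\T\bm y_{J,r})^2}{w_{i,d}}
=8k\sum_{i\in V}\psi_i(J)\le\frac k{16}.
\]
So $V$ passes with probability at most $e^{-k/128}\le e^{-L}$.

There are fewer than $4mn$ pairs $(V,J)$, and $4mne^{-L}\le\delta/4$. Assume from now on that all pairs in Case 1 pass and that no pair in Case 2 does.

Suppose, by induction, that the algorithm has found the correct checkpoints before time $d$. Its weights are then the $w_{i,d}$, so its tests at time $d$ are those just analyzed. If $D_i(J)>\theta w_{i,d}$, every node from the root to leaf $i$ is in Case 1, and Step 4 adds $i$ to $I_d$. The check at the leaf prevents Step 4 from adding any other row. Step 3 handles $d=f_i$. This completes the induction.

The nodes at one depth are disjoint, and each passing pair has $\sum_{i\in V}\psi_i(J)>1/128$. So at most $128\Psi$ pairs pass at each depth. Every test is made at the root or at a child of a passing node, which gives the stated count.
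\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The event $\mathcal E_1\cap\mathcal E_2$ has probability at least $1-\delta/2$. On it, the checkpoints of Definition~\ref{def:check} are valid by Lemma~\ref{lem:schedule}, and they do not depend on the fine probes. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:fine} and~\ref{lem:tree} therefore hold as well. The algorithm then computes the estimates of Definition~\ref{def:est}, and these satisfy \eqref{eq:goal}.

On the same event, the total costs are as follows.
\begin{itemize}
\item Steps 0 and 1 cost $\Oh(mnL/\eps)$ for the random draws and for applying $\bm S$, $\Oh((s+n)n^2)$ for \eqref{eq:gs}, and $\Oh((k+t)n^2)$ for the probes. The last two terms are $\Oh(n^3L/\eps^2)$.
\item Steps 2 and 3 cost $\Oh(mk)$ per column.
\item Step 4 costs $\Oh(nk)$ per test, including the check at a leaf. By Lemma~\ref{lem:tree}, the total is $\Oh(nk(n+\Psi\log m))$.
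\item Step 5 costs $\Oh(n(k+t_{i,d}))$ per checkpoint. By Lemmas~\ref{lem:fine} and~\ref{lem:schedule}, the total is $\Oh(nk(m+\Psi)+mnt\Lambda)$.
\item Step 6 costs $\Oh(nk\log m)$ per checkpoint, for a total of $\Oh(nk(m+\Psi)\log m)$.
\end{itemize}
Since $k$, $h$ and $\log m$ are $\Oh(L)$, we have $nk(m+\Psi)\log m=\Oh(mn\Lambda L^4/\eps)$. Also $mnt\Lambda=\Oh(mn\Lambda L/\eps^2)$. Adding up gives the stated cost. The bounds on $\Lambda$ are Lemma~\ref{lem:growth}(b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fast} (Linear Dependence on $1/\eps$)}

\begin{proof}
The term $mnt\Lambda$ comes only from inner products with fine probes. At time $d$, compute instead $\bm b_i^\T\bm y'_{(0,d],r}$ for all $i\in I_d$ and all $r\le t$, and store the results. Subtracting the values stored at the previous checkpoint of row $i$ gives the inner products in Definition~\ref{def:est}. Entries in unread columns can be taken as zero.

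For fixed $\gamma>0$, an $n\times n$ matrix can be multiplied by an $n\times\lceil n^{0.32}\rceil$ matrix in $\Oh(n^{2+\gamma})$ operations. This follows from the lower bound $0.321$ on the dual exponent of matrix multiplication \cite{VXXZ} and the symmetry of the exponent in its three dimensions. As $t=\Oh(Ln^{0.32})$, a block of $n$ rows of $I_d$ costs $\Oh(Ln^{2+\gamma})$. Over the whole run there are at most $(m+\Psi)/n$ full blocks, costing $\Oh(mn^{1+\gamma}\Lambda L^3/\eps)$. Fewer than $n$ rows remain at each time, and treating them directly costs $\Oh(n^3t)$ in all.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse} (Nearly Input-Sparsity Time)}

\begin{proof}
Work on $\mathcal E_1\cap\mathcal E_2$, and let $c$ be a checkpoint of row $i$. If $d$ is quiet, then
\[
\Delta_i((c,d])\le2D_i((c,d])\le\alpha W_i(c)/2\le\alpha\lambda_c(i).
\]
The time just before the next checkpoint is quiet, and so is $n$ if there is no next checkpoint. Since $\lambda_d(i)$ is nondecreasing in $d$ and is constant before $f_i$, the checkpoints are valid. They do not depend on the fine probes, so Lemma~\ref{lem:fine} gives \eqref{eq:goal}. The total failure probability is at most $3\delta/4$.

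The next checkpoint $d$ is not quiet, so
\[
\Delta_i((c,d])\ge D_i((c,d])/2>\alpha W_i(c)/8\ge\alpha\lambda_c(i)/16.
\]
Hence $\Delta_i((c,d])/\lambda_d(i)\ge\alpha/17$. By Lemma~\ref{lem:growth}(a), row $i$ has $P_i\le1+102\Lambda_i/\alpha$ checkpoints. This is $\Oh(\Lambda_i/\eps)$, since a nonzero row has $\Lambda_i\ge1$.

An inner product of $\bm b_i$ with a difference of stored probes costs $\Oh(\nnz(\bm b_i))$. Row $i$ needs $\Oh(P_ik\log n)$ of these with coarse probes and, by Lemma~\ref{lem:fine}, $\Oh(P_i+t\Lambda_i)$ with fine probes. Step 0 costs $\Oh(\nnz(\A)L/\eps+n^3L/\eps^2)$. Summing gives the running time. The bound on $\mathcal N$ follows from Lemma~\ref{lem:growth}(b) and $\ell_n(i)\le1$.

For the converse, put $q=1+5\eps$ and $m'=m-n+1$. Define
\[
\bm a_1(i)=\begin{cases}\sqrt{m'(q^{n-i}-q^{n-i-1})},&i<n,\\1,&i\ge n,\end{cases}
\qquad\bm a_{j+1}=\bm e_j\quad(1\le j<n).
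\]
An orthogonal basis of $\range(\A_d)$ consists of $\bm e_1,\dots,\bm e_{d-1}$ and the vector $\bm a_1$ with its first $d-1$ entries set to zero. The last vector has squared norm $m'q^{n-d}$. Thus $\ell_d(i)=q^{d-n}/m'$ for $i\ge n$. Because $(1-\eps)q>1+\eps$, each of these $m'\ge m/2$ rows needs $n$ different estimates. On the other hand,
\[
\mathcal N\le2n^2+m(2+n\log_2q)=\Oh(\eps mn).
\]
The total length is therefore at least $mn/2=\Omega(\mathcal N/\eps)$.
\end{proof}

\end{document}
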